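# A Debt Tracking Approach to Learn Discount and Reputation Tradeoffs within a Single Lifetime

Claude

*Autonomous unpublished manuscript*

**Abstract.** A new online seller can buy reputation with discounts. She does not know how demand responds to either, and she climbs the reputation scale only once. We study her lifetime profit in the semi-Markov model of Xie, Li, and Lui, with uncapped scores. We assume that demand and ratings are monotone, that the mean rating is positive, and that waiting times obey known bounds. No parametric form is assumed.

We first show that knowing one number, the optimal profit, is almost as good as knowing the market. If no sale is below cost, our debt tracking algorithm earns this profit up to a relative loss of $\tilde O((K/n)^{1/3})$ with $K$ discounts, and $\tilde O(n^{-1/4})$ with an interval of discounts. Here $n$ is the baseline number of transactions per discounting horizon. Both rates are optimal up to logarithmic factors, the first for $K=O(n^{1/4})$.

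We then characterize every profit guarantee available in the limit of a patient seller who knows that the normalized optimal profit lies in $[L,U]$ and needs normalized working capital at most $D$. The optimal competitive ratio is
$$1+\Big(1+\frac DL\Big)\ln\frac{U+D}{L+D}.$$
The matching lower bound lets the bounds on demand be arbitrarily far apart. It requires the break-even discount to be available, and a deeper one if $D>0$.

**Additional Key Words and Phrases:** Reputation systems, discount, reinforcement learning, competitive analysis

## 1 INTRODUCTION

On platforms such as eBay, a seller's transaction volume depends heavily on her reputation score. In the data analyzed by Xie, Li, and Lui [11], it ranges from 0.05 to about 89 transactions per day. A newcomer therefore has reason to give up margin in exchange for ratings. Reference [11] models this tradeoff as a semi-Markov decision process and poses the *online discount selection problem*: maximize discounted profit from the first sale onward, using only one's own transactions.

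That article proposes a variant of Q-learning, which converges when every score and discount is visited infinitely often. However, 99.43% of the ratings in the same data are positive, so a seller hardly ever returns to a score. Her best discount depends on demand at scores she has not reached, and by the time she observes that demand, the decision is behind her.

For an example, let the price be 1, the cost 0.8, and the interest rate 0.001 per day. A new seller makes one sale per day at full price and four per day at cost.

**Case 1 (Reputation Is Worthless).** *Demand never changes. Charging full price earns about 200. Selling at cost until the score reaches 2,000 earns about $200e^{-0.5}\approx121$.*

**Case 2 (Reputation Is Valuable).** *Demand grows tenfold at score 2,000. Charging full price earns about 444. Selling at cost until that score earns about $2000e^{-0.5}\approx1213$.*

The two markets generate identical data below score 2,000, so no learning rule is optimal in both. This raises two questions. (1) How much must a seller be told about the future in order to earn the optimal profit? (2) What can she guarantee if she is not told? We answer both for monotone markets with a positive mean rating and known bounds on waiting times. Our contributions are as follows:

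- **One number suffices.** We design the debt tracking (DT) algorithm, which takes a profit target and learns everything else online. If any policy exceeds the target by a small margin, relative to the target plus that policy's working capital, DT reaches it with high probability (Theorem 1). The margin does not depend on the number of scores, and depends only polylogarithmically on how far demand can grow.
- **The learning rate is optimal.** The rates $(K/n)^{1/3}$, for $K=O(n^{1/4})$, and $n^{-1/4}$ cannot be improved even if the entire optimal value function is known (Theorem 2).
- **All guarantees are characterized.** In the patient limit, the best a seller can do is to draw a target at random and run DT (Theorem 3). This gives the exact competitive ratio and minimax regret (Corollary 2). Optimality is over arbitrarily wide demand ranges, and needs the break-even discount, plus a deeper one if working capital is positive.
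- **Unknown growth costs a logarithm.** If arrivals are Poisson, the deepest discount breaks even, and rates are known only up to a factor $\kappa$, the limiting competitive ratio is $\Theta(\log\kappa)$ (Theorem 4).

Section 2 reviews related work and Section 3 gives the model. Sections 4 and 5 treat the two questions. Section 6 contains the proofs, and Section 7 concludes.

## 2 RELATED WORK

Xie, Ma, and Lui [12] used stochastic bandits to trade short-term profit against the time needed to become reputable. Reference [11] introduced the long-term objective studied here, and proved monotonicity of the optimal profit and asymptotic convergence of its algorithm. We know of no earlier bound on the profit that a learner actually collects in this model.

The closest regret result is that of Agrawal, Yin, and Zeevi [1] for the Bass diffusion model, whose states are also transient. They obtain regret $\tilde O(m^{2/3})$ in a market of size $m$. Their demand has a known form with two unknown parameters, so early data predict later demand. The two models are not nested, but in ours no such extrapolation is possible. Zou, Li, and Zheng [13] allow unknown purchase-driven transitions on a finite state space, under a coverage condition that makes every state recur. In rising bandits [9], rewards grow with time or with an arm's own pulls, whereas here all discounts move one shared state. For improving bandits with $k$ arms, Blum and Ravichandran [7] obtain an $O(\sqrt k)$ approximation given the best arm's maximum reward, and remove that input by random guessing. Our reduction has the same outline, but both of its steps are asymptotically optimal.

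From a methodological perspective, we borrow optimistic indices from [2], ratio indices from budgeted bandits [3], and restarts and block lower bounds from [6]. Carrying the unmet part of a target as a state variable is classical when the model is known [10], as is solving an optimality equation forward by shooting. Our hard markets in Section 5 embed one-way trading [8]. For $D=0$, the values in Corollary 2 are familiar from online booking [4] and pricing without priors [5]. What is new is that online discount selection reduces to such a one-dimensional problem with no asymptotic loss.

## 3 SYSTEM MODEL

### 3.1 Market Model

We use the model of [11] with eBay's convention that scores lie in $\{0,1,2,\dots\}$. The price is normalized to 1. A sale at discount $a$ yields $\tilde u(a)=u-a$, where $u\in(0,1]$. The discount set $\mathcal A\subseteq[0,1]$ contains 0 and is either finite or a closed interval.

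The seller starts at time $t_0=0$ with score $s_0=0$. At epoch $i$ she posts $a_i\in\mathcal A$. The next transaction arrives after a time $\tau_i=t_{i+1}-t_i$ distributed as $W(s_i,a_i)$. It brings a rating $m_{i+1}\in\{-M,\dots,M\}$ distributed as $R(s_i,a_i)$. The two are independent given the past, and $s_{i+1}=\max\{0,s_i+m_{i+1}\}$.

A *market* is a specification of $W$ and $R$. For a discounting rate $\alpha>0$, write
$$\mu(s,a)=\mathbb E[R(s,a)],\qquad \phi(s,a)=\mathbb E[e^{-\alpha W(s,a)}],\qquad \theta(s,a)=\frac1{\phi(s,a)}-1 .$$
Poisson arrivals of rate $\lambda$ give $\theta=\alpha/\lambda$. All markets in this article satisfy two assumptions.

**Assumption 1.** *In each of $s$ and $a$, $R(s,a)$ is stochastically non-decreasing and $W(s,a)$ is stochastically non-increasing.*

**Assumption 2.** *For known constants $\mu_0\in(0,1]$ and $0<\lambda_0\le\Lambda$, and for all $t,s,a$,*
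$$\mu(0,0)\ge\mu_0,\qquad \mathbb P[W(0,0)>t]\le2e^{-\lambda_0t},\qquad \phi(s,a)\le\frac{\Lambda}{\Lambda+\alpha}.$$

Assumption 1 is the monotonicity assumed in [11], and the bound on $\phi$ quantifies Assumption 3 there. The first two bounds in Assumption 2 are additional. By monotonicity they extend to all $(s,a)$. Poisson arrivals with rates in $[\lambda_0,\Lambda]$ satisfy the last two bounds.

Set $n=\lambda_0/\alpha$, $N=\Lambda/\alpha$, and $\ell=\ln N$, and assume $n\ge3$. The notation $\tilde O$ hides powers of $\ell$.

### 3.2 The Seller's Decision Model

Policies may be randomized and history dependent. The discounted profit of the first $i$ transactions is
$$P_i=\sum_{r<i}e^{-\alpha t_{r+1}}\tilde u(a_r).$$
Let $v^\pi=\mathbb E^\pi[P_\infty]$. Let $v^*(s)$ be the supremum of the expected profit from score $s$, and let $v^*=v^*(0)$. Since $\mathbb E[W]\le2/\lambda_0$, Jensen's inequality and the bound on $\phi$ give
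$$\theta(s,a)\le\frac3n,\qquad \mathbb E^\pi\sum_{i\ge1}e^{-\alpha t_i}\le N,\qquad \frac{un}3\le v^*(s)\le N. \tag{1}$$
The lower bound $un/3$ is earned by never discounting.

**Definition 1.** Let $\sigma(x)=\min\{i:s_i\ge x\}$, which is almost surely finite because the mean rating is at least $\mu_0$. A policy $\pi$ *needs capital at most* $\Gamma$ if $\mathbb E^\pi[P_{\sigma(x)}]\ge-\Gamma$ for all $x$. A market needs capital at most $\Gamma$ if some policy with $v^\pi\ge v^*-1$ does.

If no sale is below cost, that is, $\mathcal A\subseteq[0,u]$, then $\Gamma=0$ always works.

**Problem 1 (Selection with a Target).** *Given a number $w$, but not the market, earn $w$ whenever some policy can earn slightly more.*

**Problem 2 (Selection without a Target).** *Given that $\alpha v^*\in[L,U]$ and that the market needs capital at most $D/\alpha$, determine which profits can be guaranteed.*

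## 4 ONLINE DISCOUNT SELECTION WITH A TARGET

### 4.1 The Debt Tracking Algorithm

As motivation only, suppose $v^*(\cdot)$ were smooth. The Bellman equation would then read approximately
$$\frac{dv^*}{ds}=\min_a\frac{\theta(s,a)v^*(s)-\tilde u(a)}{\mu(s,a)}.$$
The right side involves the market only at the current score. Given $v^*(0)$, the equation can be solved forward, in the order in which the seller meets the scores.

DT does this by treating the target as a loan that accrues interest at rate $\alpha$ and is repaid from sales. The outstanding *debt* is
$$b_i=e^{\alpha t_i}(w+1-P_i).$$
DT posts the discount that, judged optimistically, adds the least debt per rating point. It discards its statistics whenever the debt has grown by a factor $1+\eta$.

Call a finite set $\mathcal A'\subseteq\mathcal A$ an *$\eta$-net* if it contains 0 and every $a\in\mathcal A$ has some $a'\in\mathcal A'$ with
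$$a\le a'\le a+\eta|\tilde u(a')|+1/N.$$

**ALGORITHM 1: Debt Tracking**

**Require:** $\alpha$, $n$, a target $w$, a step $\eta$, and an $\eta$-net $\mathcal A'$ of size $K$.

1. Set $b\leftarrow w+1$, $B\leftarrow b$, and $X_a\leftarrow0$, $S_a\leftarrow0$ for all $a\in\mathcal A'$.
2. While the discounted profit is below $w$, repeat steps 3–5.
3. Post a discount $a\in\mathcal A'$ minimizing
$$I_a=\frac{(X_a-\eta^2B/K)^+}{S_a+\eta^2n/K},$$
where $I_a=\infty$ if the denominator is not positive.
4. Observe the waiting time $\tau$ and rating $m$. Let $b'=e^{\alpha\tau}b-\tilde u(a)$. Set $X_a\leftarrow X_a+b'-b$, $S_a\leftarrow S_a+m$, and $b\leftarrow b'$.
5. If $b\ge(1+\eta)B$, start a new *stage*: set $B\leftarrow b$ and reset all $X_a,S_a$ to 0.
6. After the loop ends, post $a=0$ forever.

### 4.2 Profit Guarantees

In Lemmas 1–3 and Theorem 1 we assume
$$w\ge\frac{un}4,\qquad \eta^3n\ge C_1K\ell^2,\qquad \varepsilon:=C_2\eta\ell^2\le1, \tag{2}$$
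where $C_1,C_2$ are sufficiently large constants depending only on $u,M,\mu_0$. Put
$$T=\lceil N^2\rceil,\qquad \omega=10\ell/n,\qquad \gamma=2\mu_0/M^2,\qquad \Delta=\lceil10\ell/\gamma\rceil,$$
and abbreviate $\theta_i=\theta(s_i,a_i)$ and $\mu_i=\mu(s_i,a_i)$.

**Lemma 1.** *With probability at least $1-N^{-4}$, the following hold for every integer interval $\mathcal I\subseteq[0,T)$ and every $a\in\mathcal A'$, where $\mathcal I_a=\{i\in\mathcal I:a_i=a\}$:*

- *(E1) $\alpha\tau_i\le\omega$ for all $i<T$, and $e^{-\alpha t_T}\le1/(4N)$;*
- *(E2) $\sum_{\mathcal I_a}(e^{\alpha\tau_i}-1)\le(1+\eta)\sum_{\mathcal I_a}\theta_i+\eta^2/(2K)$;*
- *(E3) $\sum_{\mathcal I_a}m_{i+1}\ge(1-\eta)\sum_{\mathcal I_a}\mu_i-\eta^2n/K$;*
- *(E4) $\sum_{\mathcal I}m_{i+1}\ge-\Delta$.*

Call this event $\mathcal E$. Number the stages from 0, and let stage $k$ start with debt $B_k$ and score $x_k$. A stage is *complete* if step 5 ends it within the first $T$ transactions. Define
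$$h_k=x_{k+1}-x_k,\qquad y_k=(x_k-\Delta)^+,\qquad g_k=\min_{a\in\mathcal A'}\frac{(1+\eta)^2B_k\,\theta(y_k,a)-\tilde u(a)}{\mu(y_k,a)}.$$
Below, $C$ denotes constants that depend only on $u,M,\mu_0$, and not on $C_1,C_2$.

**Lemma 2.** *On $\mathcal E$, every complete stage $k$ satisfies $\Delta+M<h_k\le MT$ and*
$$B_{k+1}\le(1+\eta+\eta^2)B_k,\qquad 0<g_k\le CB_k/n,\qquad g_kh_k\ge(1-C\eta)\eta B_k .$$

**Remark:** The number $g_k$ is the price of a rating point near the start of stage $k$. Lemma 2 says that the debt grows only if that price is high. By monotonicity, the price is at least as high at all lower scores.

**Lemma 3.** *Fix an outcome in $\mathcal E$ in which stages $0,\dots,j$ are complete and $B_j\le2N$. Regard $B_j$ and $y_j$ as constants. A fresh run of any policy $\pi$ that needs capital at most $\Gamma$ satisfies*
$$\mathbb E^\pi\big[P_{\sigma(y_j)}+e^{-\alpha t_{\sigma(y_j)}}B_j\big]\le w+\varepsilon(w+\Gamma).$$

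**Remark:** The seller's own record thus bounds every competing policy. None could earn much more than $w$, even if it could sell the store for $B_j$ on reaching score $y_j$. If the debt ever exceeds the largest possible value of the store, the target was essentially out of reach.

**Theorem 1.** *Assume (2). Suppose that some policy $\pi$ needs capital at most $\Gamma$ and has $v^\pi>w+\varepsilon(w+\Gamma)$. Then DT earns $P_\infty\ge w$ with probability at least $1-N^{-4}$, and its expected profit is at least $w-1$.*

**Corollary 1.** *A seller who knows $v^*$, and a bound $\Gamma$ on the capital that the market needs, can earn at least $v^*-\varepsilon'(v^*+\Gamma)$ in expectation, where*
$$\varepsilon'=O\big(\ell^{8/3}(K/n)^{1/3}\big)\ \text{ if }|\mathcal A|=K,\qquad \varepsilon'=O\big(\ell^{11/4}n^{-1/4}\big)\ \text{ if }\mathcal A\text{ is an interval}.$$
*The implied constants depend only on $u,M,\mu_0$.*

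**Remark:** The policy $\pi$ may be designed with full knowledge of the market. Demand may jump, as it does at eBay's star thresholds, and the best discount may change arbitrarily often.

**Theorem 2.** *Let $K\ge2$ and $K^4\le u^3n$, and suppose $\mathcal A$ contains $\{ku/(K-1):0\le k<K\}$. There is a finite family of markets with the following properties. All have ratings equal to 1 and Poisson rates in $[\lambda_0,6\lambda_0/u]$, need no capital, and share the same function $v^*(\cdot)$. Every policy $\pi$ has*
$$v^\pi\le\big(1-c(K/n)^{1/3}\big)v^*$$
*in at least one of them, where $c>0$ is an absolute constant.*

**Remark:** For an interval containing $[0,u]$, take $K=\lfloor(u^3n)^{1/4}\rfloor$ to get a loss of order $n^{-1/4}$. Hence both rates in Corollary 1 are optimal up to logarithmic factors.

## 5 ONLINE DISCOUNT SELECTION WITHOUT A TARGET

Fix $0<L\le U$ and $D\ge0$. We let $\alpha\to0$, with $u,M,\mu_0,\mathcal A$ fixed. The market may depend on $\alpha$, so reputation effects do not vanish in this limit.

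**Definition 2.** A function $G:[L,U]\to\mathbb R$ is *attainable* if the following holds for all $0<\lambda_0\le\Lambda$, all $\xi>0$, and all sufficiently small $\alpha$. There is one policy $\pi$ such that
$$\alpha v^\pi\ge G(\alpha v^*)-\xi$$
in every market that has $\alpha v^*\in[L,U]$ and needs capital at most $D/\alpha$.

A seller who guesses her target must know when to give up. The next lemma shows that a feasible target requires essentially no more capital than the market does.

**Lemma 4.** *Fix $\lambda_0,\Lambda$, and $\xi>0$, and choose $\eta$ and $\mathcal A'$ as in the proof of Corollary 1. Suppose the market needs capital at most $D/\alpha$ and $un/4\le w\le v^*-\xi/\alpha$. Then, with probability $1-o(1)$ as $\alpha\to0$, DT has $P_\infty\ge w$ and $\inf_iP_i\ge-(D+\xi)/\alpha$. The convergence is uniform in the market and in $w$.*

**Theorem 3.** *A function $G$ is attainable if there is a probability measure $\nu$ on $[L,U]$ such that*
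$$G(v)\le\int_{[L,v]}(z+D)\,\nu(dz)-D\qquad\text{for all }v\in[L,U]. \tag{3}$$
*Conversely, suppose that $u\in\mathcal A$ and, if $D>0$, that $\mathcal A$ contains a discount larger than $u$. Then every attainable $G$ satisfies (3) for some $\nu$.*

**Remark:** The right side of (3) is the expected payoff of a single bet. The seller names $z\sim\nu$, wins $z$ if $z\le\alpha v^*$, and loses $D$ otherwise. Theorem 3 says that her infinite-horizon learning problem has exactly the guarantees of this bet. In particular, revising the target in light of the data cannot improve them.

**Corollary 2.** *Under the conditions of the converse, $v\mapsto v/r$ with $r>0$ is attainable if and only if*
$$r\ge1+\Big(1+\frac DL\Big)\ln\frac{U+D}{L+D}.$$
*The least $\beta$ for which $v\mapsto v-\beta$ is attainable is $(L+D)\ln\frac{U+D}{L+D}$ if $U+D\le e(L+D)$, and $(U+D)/e$ otherwise.*

**Remark:** The ratio is $1+\ln(U/L)$ at $D=0$ and tends to $U/L$ as $D\to\infty$. For $U/L=1000$ it is about 7.9 when $D=0$, and about 51 when $D=10L$. Ignorance is therefore far more costly when reputation may have to be bought at a loss.

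The converse uses markets whose demand grows by a large factor. Our last result fixes that factor and assumes nothing further about $v^*$.

**Theorem 4.** *Let $\max\mathcal A=u$ and $\kappa\ge2$. Consider the markets with Poisson arrivals whose rates lie in $[\lambda_0,\kappa\lambda_0]$. As $\alpha\to0$, some policy earns a fraction $1/(1+\ln\kappa)-o(1)$ of $v^*$ in all of them. If a policy earns a fraction $f>0$ in all of them, then $1/f\ge(\log_2\kappa-1)/96$.*

## 6 PROOFS OF LEMMAS AND THEOREMS

By (2), taking $C_1$ and $C_2$ large makes $\eta\ell^2$, $K\ell^2/(\eta^3n)$, and $1/n$ as small as we need.

**Proof of Lemma 1.** We have $\mathbb P[\alpha\tau_i>\omega]\le2N^{-10}$ and $\mathbb E[e^{-\alpha t_T}]\le(1+1/N)^{-T}\le2^{-N}$. So (E1) fails with probability at most $2TN^{-10}+4N2^{-N}$.

Fix $\mathcal I$ and $a$. The variable $\zeta_i=\min\{1-e^{-\alpha\tau_i},\omega\}$ lies in $[0,\omega]$ and has conditional mean at most $\theta_i$. By convexity and $e^x-1\le x+x^2$ on $[0,1]$, the variable
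$$\exp\Big(\frac{\eta}{2\omega}\big[\zeta_i-(1+\eta/2)\theta_i\big]\Big)$$
has conditional mean at most 1. Multiply over $\mathcal I_a$ and apply Markov's inequality. Except with probability $N^{-10}$,
$$\sum_{\mathcal I_a}\zeta_i\le(1+\eta/2)\sum_{\mathcal I_a}\theta_i+\frac{200\ell^2}{\eta n}.$$
Under (E1), $e^{\alpha\tau_i}-1\le e^\omega\zeta_i$. Together with (2), this gives (E2).

For $\xi\in(0,1]$, Hoeffding's lemma and $\mu_i\ge\mu_0$ give
$$\mathbb E\big[\exp\big(\gamma\xi[(1-\xi)\mu_i-m_{i+1}]\big)\,\big|\,\text{past}\big]\le1. \tag{4}$$
Taking $\xi=\eta$ shows that (E3) fails with probability at most $e^{-\gamma\eta^3n/K}\le N^{-10}$. Taking $\xi=1$ gives the same bound for (E4). There are at most $N^4$ intervals and $K\le N$ discounts, so a union bound finishes the proof. □

**Proof of Lemma 2.** Before each transaction of stage $k$ we have $0<b_i<(1+\eta)B_k$. Using (E1), $B_k\ge un/4$, and (2),
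$$b_{i+1}-b_i\le(1+\eta)B_k(e^{\alpha\tau_i}-1)-\tilde u(a_i)\le4\omega B_k+1\le\eta^2B_k/K. \tag{5}$$
This gives the bound on $B_{k+1}$.

Over any interval, the score gains at least the sum of the ratings. By (E4), it stays at or above $y_k$ during the stage. Let $a^\circ$ attain the minimum defining $g_k$, and suppose it has been posted $r$ times so far in the stage. The first inequality in (5), with (E2), (E3), and Assumption 1, gives
$$X_{a^\circ}-\eta^2B_k/K\le r g_k\,\mu(y_k,a^\circ),\qquad S_{a^\circ}+\eta^2n/K\ge(1-\eta)r\,\mu(y_k,a^\circ).$$
When $r=0$ the index is 0. Hence $I_{a^\circ}\le\bar g:=g_k^+/(1-\eta)$ throughout the stage, and every discount has index at most $\bar g$ whenever it is posted.

The last posting of $a$ raises $X_a$ by at most $\eta^2B_k/K$ and lowers $S_a$ by at most $M\le\eta^2n/K$. At the end of the stage, therefore,
$$X_a\le2\eta^2B_k/K+\bar g\,(S_a+2\eta^2n/K).$$
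This also holds for discounts that were never posted. Sum over $a$, using $\sum_aX_a\ge\eta B_k$ and $\sum_aS_a\le h_k$:
$$(\eta-2\eta^2)B_k\le\bar g\,(h_k+2\eta^2n).$$
Thus $g_k>0$. Taking $a=0$ in the definition of $g_k$ and using (1) gives $g_k\le CB_k/n$. The last display then yields $g_kh_k\ge(1-C\eta)\eta B_k$. In particular, $h_k\ge\eta n/C>\Delta+M$. The bound $h_k\le MT$ is immediate. □

**Proof of Lemma 3.** All of $B_k,y_k,h_k,g_k$ for $k\le j$ are now constants, and expectations refer to the fresh run of $\pi$. Put
$$\sigma_k=\sigma(y_k),\qquad \Pi_k=\mathbb E[P_{\sigma_k}],\qquad Y_k=\mathbb E[e^{-\alpha t_{\sigma_k}}],\qquad Z_k=Y_kB_k,\qquad \bar Z=\max_{k\le j}Z_k.$$
Then $\Pi_0=0$ and $Z_0=w+1$. We must bound $\Pi_j+Z_j$.

*Step 1: one transaction.* Let $1\le k\le j$, $s\le y_k$, and $a\in\mathcal A$, and let $a'\ge a$ be its net point. By Assumption 1 and $g_k>0$,
$$d:=(1+\eta)^2B_k\theta(s,a)-\tilde u(a')\ge g_k\mu(y_k,a')\ge g_k\mu(s,a)>0.$$
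Since $|\tilde u(a')|\le(1+\eta)^2B_k\theta(s,a)+d$, the net property gives
$$\tilde u(a)\le(1+\eta)^3B_k\theta(s,a)-(1-\eta)g_k\mu(s,a)+1/N.$$
Apply this at each epoch $\sigma_{k-1}\le i<\sigma_k$ and multiply by $e^{-\alpha t_i}\phi(s_i,a_i)$. Since $\phi\theta=1-\phi$, and ratings and waiting times are conditionally independent, summing gives
$$\Pi_k-\Pi_{k-1}\le(1+\eta)^3B_k(Y_{k-1}-Y_k)-(1-\eta)g_k\,\mathbb E\sum_{i=\sigma_{k-1}}^{\sigma_k-1}e^{-\alpha t_{i+1}}m_{i+1}+e_k. \tag{6}$$
Here $e_k\ge0$ collects the terms $1/N$. By (1), $\sum_ke_k\le1$ and all the sums are absolutely integrable.

*Step 2: the ratings.* Let $Q_r$ be the sum of the first $r$ ratings after $\sigma_{k-1}$, and let $H=\sup_{r\ge0}(-Q_r)$. Inequality (4) holds under any policy. With $\xi=1$ and the maximal inequality for non-negative supermartingales, it shows that $H$ has conditional mean at most $1/\gamma$.

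Write $\bar r=\sigma_k-\sigma_{k-1}$. Because the discount factors decrease and $Q_r\ge-H$, summation by parts gives
$$\sum_{i=\sigma_{k-1}}^{\sigma_k-1}e^{-\alpha t_{i+1}}m_{i+1}\ge e^{-\alpha t_{\sigma_k}}(Q_{\bar r}+H)-e^{-\alpha t_{\sigma_{k-1}}}H.$$
The floor at score 0 adds at most $H$ points in total. Hence
$$Q_{\bar r}+H\ge s_{\sigma_k}-s_{\sigma_{k-1}}\ge h_{k-1}-\Delta-M.$$
The expectation in (6) is therefore at least $Y_kh_{k-1}-C\ell Y_{k-1}$.

*Step 3: the lag between stages.* Inequality (6) involves $g_kh_{k-1}$, whereas Lemma 2 controls $g_kh_k$. Consecutive stages may have very different lengths, but the mismatch nearly telescopes after taking logarithms. By Lemma 2 and $x\ge1+\ln x$,
$$(1-\eta)g_kY_kh_{k-1}\ge\eta Z_k(1-C\eta)\frac{h_{k-1}}{h_k}\ge\eta Z_k\Big(1-C\eta-\ln\frac{h_k}{h_{k-1}}\Big).$$
Lemma 2 and $\ell/n\le\eta^2$ also give $B_kY_{k-1}\le(1+\eta+\eta^2)Z_{k-1}$ and $g_k\ell Y_{k-1}\le C\eta^2Z_{k-1}$. Substituting into (6),
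$$\Pi_k-\Pi_{k-1}\le\big((1+\eta)^3+\eta\big)(Z_{k-1}-Z_k)+\eta Z_k\ln\frac{h_k}{h_{k-1}}+C\eta^2\bar Z+e_k. \tag{7}$$

Put $f_k=\ln(MT/h_k)\in[0,C\ell]$. We have $Z_k-Z_{k-1}\le2\eta\bar Z$, because $Y_k\le Y_{k-1}$. We also have $\eta j\le C\ell$, because $(1+\eta)^j\le B_j\le2N$. So for any $p\le j$,
$$\sum_{k=1}^pZ_k\ln\frac{h_k}{h_{k-1}}=Z_0f_0-Z_pf_p+\sum_{k=1}^p(Z_k-Z_{k-1})f_{k-1}\le C\ell^2\bar Z.$$
Summing (7) now yields
$$\Pi_p+Z_p\le w+2+C\eta\ell^2\bar Z\qquad\text{for all }p\le j. \tag{8}$$

*Step 4: the capital bound.* Apply (8) at a $p$ with $Z_p=\bar Z$, and use $\Pi_p\ge-\Gamma$. As $C\eta\ell^2\le1/2$, we get $\bar Z\le2(w+2+\Gamma)$. Substitute this into (8) at $p=j$ and use $2\le\eta w$. The claim follows for $C_2$ large enough. □

**Proof of Theorem 1.** Work on $\mathcal E$. Suppose stage $j$ is complete and $N\le B_j\le2N$. No continuation is worth more than $N$, so Lemma 3 gives
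$$v^\pi\le\Pi_j+Y_jN\le w+\varepsilon(w+\Gamma),$$
contrary to the hypothesis. Thus a complete stage with $B_j\le2N$ has $B_j<N$, and so $B_{j+1}\le2N$.

Since $B_0=w+1\le2N$, induction shows that the debt is at most $4N$ while the loop runs, up to and including epoch $T$. If the loop were still running at epoch $T$, (E1) would give $w+1-P_T=e^{-\alpha t_T}b_T\le1$, a contradiction. So the target is reached, and the profit only increases afterward.

For the expectation, (1) applied conditionally gives $\mathbb E(\sum_{i\ge1}e^{-\alpha t_i})^2\le2N(N+1)$. By Cauchy–Schwarz, the complement of $\mathcal E$ contributes at least $-2/N$. The expected profit is at least $w(1-N^{-4})-2/N\ge w-1$. □

**Proof of Corollary 1.** If $\mathcal A$ is finite, take $\mathcal A'=\mathcal A$ and $\eta=(C_1K\ell^2/n)^{1/3}$. If $\mathcal A$ is an interval, take its endpoints and all its points with
$$\tilde u(a)\in\{0\}\cup\{\pm(1+\eta)^j/N:j\ge0\}.$$
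This is an $\eta$-net of size $O(\ell/\eta)$. So $\eta$ can be a large constant times $(\ell^3/n)^{1/4}$.

Set $w=v^*-2-\varepsilon(v^*+\Gamma)$. If $\varepsilon>1$ or $w<un/4$, never discounting earns at least $w$. Otherwise Theorem 1 applies to the policy in Definition 1. In both cases the loss is at most $3+\varepsilon(v^*+\Gamma)$, and $3=O(\varepsilon v^*)$. □

**Proof of Theorem 2.** Let $J=\lceil(4n/K)^{1/3}\rceil$, $\delta=1/J$, and $h=\lfloor n/J\rfloor$. Then
$$\delta\le u/K,\qquad \delta^2h\le K/4,\qquad n/2\le Jh\le n.$$
Split the scores below $Jh$ into $J$ consecutive blocks of length $h$. Define $V(0)=4n$ and $V(s+1)=V(s)+2-j\delta$ for $s$ in block $j\in\{1,\dots,J\}$. Let $V$ be constant from $Jh$ on.

Let $[a]$ be the largest point of the stated grid not exceeding $a$. For each choice of grid points $a^{(1)},\dots,a^{(J)}$, define a Poisson market with all ratings equal to 1 by
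$$\theta(s,a)=\frac{\tilde u([a])+2-j\delta+\delta\,\mathbf 1\{[a]\ne a^{(j)}\}}{V(s)}\qquad(s\text{ in block }j),$$
and $\theta(s,a)=u/V(Jh)$ for $s\ge Jh$.

Within the blocks, the numerator lies in $[1,3]$. It is non-increasing in $s$. It is also non-increasing in $a$, because the grid spacing exceeds $\delta$. Since $V$ is non-decreasing with values in $[4n,6n]$, Assumption 1 and the stated rate bounds hold.

The Bellman gap $V(s)-(\tilde u(a)+V(s+1))/(1+\theta(s,a))$ is non-negative. It vanishes at $a^{(j)}$ in block $j$, and at $a=0$ beyond the blocks. Hence $v^*(\cdot)=V$, and an optimal policy never sells below cost. Call a posting in block $j$ an *error* if $[a]\ne a^{(j)}$. An error has gap at least $\delta/2$, so telescoping gives
$$v^*-v^\pi\ge\frac\delta2\,\mathbb E\sum_{s<Jh}e^{-\alpha t_s}\mathbf 1\{\text{error at }s\}.$$

Draw the $a^{(j)}$ independently and uniformly. Fix $j$ and the choices in the other blocks. Consider the reference law in which the indicator equals 1 throughout block $j$. Let $n_a$ be the expected number of postings in that block that round to $a$ under this law.

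If $a^{(j)}=a$, each such posting contributes relative entropy at most $\delta-\ln(1+\delta)\le\delta^2/2$. By the chain rule and Pinsker's inequality, the expected number of non-errors is at most $n_a+(h\delta/2)\sqrt{n_a}$. Since $\sum_an_a=h$, its average over $a$ is at most
$$h/K+(h\delta/2)\sqrt{h/K}\le3h/4.$$

So some market in the family has at least $Jh/4$ expected errors. Also $\mathbb E[\alpha t_{Jh}]\le1$, so $\mathbb P[\alpha t_{Jh}>8]\le1/8$. In that market, $v^*-v^\pi\ge e^{-8}\delta Jh/16\ge c(K/n)^{1/3}v^*$. □

**Proof of Lemma 4.** Put $\Gamma=D/\alpha$. Here $n$ and $N$ are of order $1/\alpha$, and $\eta,\varepsilon\to0$. For small $\alpha$ we have $w':=w+\varepsilon(w+\Gamma)<v^*-1$. So Theorem 1 applies to the policy $\pi$ of Definition 1, and the target is reached on $\mathcal E$. It remains to bound the interim loss.

The function $v^*(\cdot)$ is non-decreasing [11, Theorem 1], since value iteration from zero preserves non-negativity and monotonicity. Posting $a=0$ from score $s$ passes $s$ within $M/\mu_0$ transactions in expectation, by optional stopping. Hence $v^*(s)\ge(1-2M/(\mu_0n))\,v^*(s+1)$, and $v^*(s+1)-v^*(s)=O(1)$.

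Under any policy, $\Psi_i=P_i+e^{-\alpha t_i}v^*(s_i)$ is a supermartingale. Its increments are bounded in absolute value by $e^{-\alpha t_i}(O(1)+\Lambda\tau_i)$. By (1), their second moments sum to $O(N)$. Doob's inequality for its martingale part gives, with probability $1-o(1)$,
$$\sup_i\Psi_i\le v^*+N^{2/3}. \tag{9}$$

On $\mathcal E$, consider an epoch $i$ of stage $k\ge1$ at which the loop is running. Lemma 2 gives $s_i\ge y_k\ge y_{k-1}+M$. With the notation from the proof of Lemma 3,
$$v^*-1\le\Pi_{k-1}+Y_{k-1}v^*(s_i),\qquad \Pi_{k-1}+Y_{k-1}B_{k-1}\le w'.$$
Since $\Pi_{k-1}\ge-\Gamma$,
$$\frac{B_{k-1}}{v^*(s_i)}\le\frac{w'-\Pi_{k-1}}{v^*-1-\Pi_{k-1}}\le\frac{w'+\Gamma}{v^*-1+\Gamma}.$$
Moreover, $b_i\le(1+4\eta)B_{k-1}$. In stage 0 we have $b_i\le(1+\eta)(w+1)$ and $v^*(s_i)\ge v^*$. In every stage, therefore, $b_i\le\vartheta v^*(s_i)$, where
$$\vartheta=\frac{w+\Gamma}{v^*+\Gamma}+o(1)\le1-\frac{\xi}{\Lambda+D}+o(1).$$
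Now $w\le P_i+e^{-\alpha t_i}b_i\le(1-\vartheta)P_i+\vartheta\Psi_i$. By (9),
$$P_i\ge\frac{w-\vartheta(v^*+N^{2/3})}{1-\vartheta}=-\Gamma-o(1/\alpha).\qquad\square$$

**Proof of Theorem 3.** *Sufficiency.* Decreasing $\lambda_0$ enlarges the class of markets, so we may assume $u\lambda_0\le2L$. Let $0<\xi\le L/2$. Draw $z\sim\nu$ and run DT with $w=(z-\xi)/\alpha\ge un/4$. If the profit falls below $-(D+\xi)/\alpha$, post $a=0$ forever.

This policy always earns at least $-(D+\xi)/\alpha-1$. If $z\le\alpha v^*$, then by Lemma 4 it earns at least $w$ with probability $1-o(1)$. Thus $\alpha v^\pi$ is at least the right side of (3) at $v=\alpha v^*$, minus $\xi+o(1)$. Since $\xi$ is arbitrary, $G$ is attainable.

*Necessity, Step 1: the markets.* Fix $L\le z_1<\dots<z_J\le U$. Choose $\chi\in(0,1/2]$ so small that $z_j+D\le(1-\chi)(z_{j+1}+D)$ for all $j<J$. If $D>0$, fix $\bar a\in\mathcal A$ with $\bar c:=\bar a-u>0$, and require also $\chi\le\bar cL/(4D)$.

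All ratings equal 1 and arrivals are Poisson. Scores are divided into tiers $[x_j,x_{j+1})$, with $x_0=0$. In tier $j$, a discount is either *slow*, with $\theta=\theta_j$, or *fast*, with $\theta=\chi\theta_j$. The fast discounts are $a\ge\bar a$ in tier 0 and $a\ge u$ in later tiers. Let $\rho_s$ be the value of $\mathbb E[e^{-\alpha t_s}]$ when only fast discounts are used.

If $D=0$, set $x_1=0$ and $D_\alpha=0$. Otherwise set $\theta_0=2\alpha/L$, and let $x_1$ be the largest integer with
$$D_\alpha:=\alpha\bar c\sum_{s=1}^{x_1}\rho_s=\frac{\bar cL}{2\chi}(1-\rho_{x_1})\le D.$$
Then $D-\alpha\le D_\alpha\le D$ and $\rho_{x_1}\ge1/2$. For $j\ge1$, set
$$\theta_j=\frac{\alpha u\rho_{x_j}}{z_j+D_\alpha},$$
and let $x_{j+1}$ be the first score with $\rho_{x_{j+1}}\le\chi\rho_{x_j}$.

Market $\mathsf M_j$ consists of tiers $0,\dots,j$, with tier $j$ extended forever. The $\theta_j$ decrease and the fast sets grow, so Assumption 1 holds. For small $\alpha$ we have $\rho_{x_{j+1}}\ge\chi\rho_{x_j}/2$. All rates then lie between $L/2$ and a constant independent of $\alpha$.

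*Step 2: slow sales use up a fixed budget.* Given a policy, put
$$F_s=\mathbb E[e^{-\alpha t_s}]/\rho_s,\qquad p_s=\mathbb E\big[e^{-\alpha t_{s+1}}\mathbf 1\{a_s\text{ is slow}\}\big].$$
For $s$ in tier $i$, conditioning on $a_s$ gives $\rho_sF_s=(1+\chi\theta_i)\rho_{s+1}F_{s+1}+(1-\chi)\theta_ip_s$. Equivalently,
$$F_s-F_{s+1}=(1-\chi)\theta_i\,p_s/\rho_s\ge0,\qquad F_0=1.$$

In tier $i\ge1$, fast sales earn nothing positive. So $\alpha$ times the expected discounted profit at score $s$ is at most
$$\alpha up_s=\frac{z_i+D_\alpha}{1-\chi}\cdot\frac{\rho_s}{\rho_{x_i}}\,(F_s-F_{s+1}). \tag{10}$$
In tier 0, the expected discounted profit at $s$ is at most $\bar ap_s-\bar c\rho_{s+1}F_{s+1}$, and $\alpha p_s\le L(F_s-F_{s+1})$. So $\alpha$ times the total from tier 0 is at most
$$L(1-F_{x_1})-D_\alpha F_{x_1}=(L+D_\alpha)(1-F_{x_1})-D_\alpha. \tag{11}$$

*Step 3: the optimal profit.* In $\mathsf M_j$, the choice of $\chi$ and (10)–(11) bound $\alpha$ times the profit before $x_j$ by $(z_j+D_\alpha)(1-F_{x_j})-D_\alpha$. The constant $u/\theta_j$ solves the Bellman equation in the last tier, so that tier adds at most $(z_j+D_\alpha)F_{x_j}$. Thus $\alpha v^*\le z_j$.

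Equality is attained by posting $\bar a$ in tier 0, $u$ in tiers $1,\dots,j-1$, and 0 afterward. This policy needs capital $D_\alpha/\alpha$. So $\mathsf M_j$ is covered by Definition 2, with $\alpha v^*=z_j$.

*Step 4: the measure.* Fix one policy $\pi$. In $\mathsf M_J$, define $\nu_1=1-F_{x_2}$ and $\nu_i=F_{x_i}-F_{x_{i+1}}$ for $2\le i\le J$. These are non-negative and sum to at most 1. The values $\nu_1,\dots,\nu_j$ are the same in $\mathsf M_j$, because the two markets agree below $x_{j+1}$. From $x_{j+1}$ on, $\rho_s/\rho_{x_j}\le\chi$. Hence (10) and (11) give, in $\mathsf M_j$,
$$\alpha v^\pi\le\sum_{i\le j}(z_i+D)\nu_i-D+4\chi(U+D)+\alpha.$$
Put mass $\nu_i$ at $z_i$ and the remaining mass at $U$. If $G$ is attainable, it follows that (3) can be met on any finite set of points, up to any positive error.

The function $z\mapsto(z+D)\mathbf 1\{z\le v\}$ is upper semicontinuous. Each of these approximate constraints therefore defines a weakly closed set of probability measures on $[L,U]$. The sets have the finite intersection property, so by compactness they have a common element $\nu$. It satisfies (3). □

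**Proof of Corollary 2.** For a finite measure $\nu$, let $\Phi(v)=\int_{[L,v]}(z+D)\,\nu(dz)$. By Fubini's theorem, the total mass of $\nu$ is
$$\frac{\Phi(U)}{U+D}+\int_L^U\frac{\Phi(v)}{(v+D)^2}\,dv. \tag{12}$$
Let $G$ be continuous and non-decreasing. Condition (3) says $\Phi\ge(G+D)^+$, and equality holds for a suitable finite measure. Unused mass can be placed at $U$. So $G$ is attainable if and only if (12) is at most 1 for $\Phi=(G+D)^+$.

For $G(v)=v/r$, expression (12) equals
$$\frac D{L+D}+\frac1r\Big(\frac L{L+D}+\ln\frac{U+D}{L+D}\Big).$$
For $G(v)=v-\beta$, it equals $1+\ln\frac{U+D}{L+D}-\frac\beta{L+D}$ when $\beta\le L+D$, and $\ln\frac{U+D}\beta$ when $L+D\le\beta\le U+D$. Both claims follow. □

**Proof of Theorem 4.** These markets have $\alpha v^*\in[u\lambda_0,u\kappa\lambda_0]$ and need no capital. Corollary 2 gives the first claim.

For the second, fix a policy that earns a fraction $f$ in all of them. Use the tiered markets from the proof of Theorem 3, with $D=0$, $\chi=1/2$, and $z_j=2^{j-1}u\lambda_0$, but choose the tier lengths inductively. Steps 2 and 3 there hold for any lengths.

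In $\mathsf M_j$, let $x_j(d)$ be the first score with $\rho_s\le2^{-d}\rho_{x_j}$, and define
$$q_j(d)=F_{x_j}-F_{x_j(d)},\qquad r_j=\sum_{d\ge1}2^{-d}q_j(d).$$
By (10) and summation by parts, $\alpha$ times the profit from tier $j$ is at most $2z_jr_j$, wherever the tier is cut.

Call tier $j$ *heavy* if $r_j\ge f/8$. For a heavy tier, choose $d_j\ge1$ with $q_j(d_j)\ge r_jd_j/2$. Such a $d_j$ exists because $\sum_dd2^{-d}=2$. For any other tier, take $d_j=1$. Set $x_{j+1}=x_j(d_j)$.

Suppose $\mathsf M_1,\dots,\mathsf M_J$ all have rates at most $\kappa\lambda_0$, as $\mathsf M_1$ does. Since $\sum_{j\le J}q_j(d_j)\le1$, the sum of $r_jd_j$ over heavy tiers is at most 2. The guarantee in $\mathsf M_j$ gives $f\le2\sum_{i\le j}2^{i-j}r_i$. Summing over $j$,
$$Jf\le4\sum_{i\le J}r_i\le8+Jf/2.$$
Thus $J\le16/f$ and $\sum_{j\le J}d_j\le J+16/f\le32/f$.

Take $J$ maximal, so that the largest rate in $\mathsf M_{J+1}$ exceeds $\kappa\lambda_0$. Since $\rho_{x_{j+1}}\ge2^{-d_j-1}\rho_{x_j}$, that rate is
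$$\frac{2z_{J+1}}{u\rho_{x_{J+1}}}\le2\lambda_0\,8^{\sum_{j\le J}d_j}\le\lambda_0\,2^{1+96/f}.$$
Taking logarithms proves the claim. □

## 7 CONCLUSION

In monotone markets with a positive mean rating and known bounds on waiting times, online discount selection separates into two tasks. Learning how buyers currently respond can be done within one lifetime, at a cost that we determined up to logarithmic factors. Anticipating future demand amounts to guessing one number, and we determined the exact worst-case price of that guess in the patient limit.

Our constants are not optimized, and the bounds are informative only when $n$ is large. We have not evaluated DT on transaction data. Capped scores, sellers whose mean rating is not positive, and the sharp constant in Theorem 4 remain open.

## REFERENCES

[1] Shipra Agrawal, Steven Yin, and Assaf Zeevi. 2021. Dynamic pricing and learning under the Bass model. arXiv:2103.05199.

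[2] Peter Auer, Nicolò Cesa-Bianchi, and Paul Fischer. 2002. Finite-time analysis of the multiarmed bandit problem. *Mach. Learn.* 47, 235–256.

[3] Ashwinkumar Badanidiyuru, Robert Kleinberg, and Aleksandrs Slivkins. 2018. Bandits with knapsacks. *J. ACM* 65, 3.

[4] Michael O. Ball and Maurice Queyranne. 2009. Toward robust revenue management: Competitive analysis of online booking. *Oper. Res.* 57, 4, 950–963.

[5] Dirk Bergemann and Karl H. Schlag. 2008. Pricing without priors. *J. Eur. Econ. Assoc.* 6, 2–3, 560–569.

[6] Omar Besbes, Yonatan Gur, and Assaf Zeevi. 2014. Stochastic multi-armed-bandit problem with non-stationary rewards. In *Advances in Neural Information Processing Systems*.

[7] Avrim Blum and Kavya Ravichandran. 2024. Nearly-tight approximation guarantees for the improving multi-armed bandits problem. arXiv:2404.01198.

[8] Ran El-Yaniv, Amos Fiat, Richard M. Karp, and G. Turpin. 2001. Optimal search and one-way trading online algorithms. *Algorithmica* 30, 1, 101–139.

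[9] Alberto Maria Metelli, Francesco Trovò, Matteo Pirola, and Marcello Restelli. 2022. Stochastic rising bandits. arXiv:2212.03798.

[10] Congbin Wu and Yuanlie Lin. 1999. Minimizing risk models in Markov decision processes with policies depending on target values. *J. Math. Anal. Appl.* 231, 1, 47–67.

[11] Hong Xie, Yongkun Li, and John C. S. Lui. 2020. A reinforcement learning approach to optimize discount and reputation tradeoffs in E-commerce systems. *ACM Trans. Internet Technol.* 20, 4, Article 37.

[12] Hong Xie, Richard T. B. Ma, and John C. S. Lui. 2018. Enhancing reputation via price discounts in E-commerce systems: A data-driven approach. *ACM Trans. Knowl. Discov. Data*, Article 26. DOI: 10.1145/3154417.

[13] Jinjiang Zou, Yang Li, and Zemin Zheng. 2026. Pricing today, shaping tomorrow: Contextual dynamic pricing in purchase-driven evolving systems. arXiv:2611.00719.
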